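\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Normal}{\mathrm{Normal}}

\begin{document}

\title{Loss of contrast in an image restoration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The image restoration model of A. Gibbs (2004) is a Gaussian Markov random field whose pixels are restricted to $[0,1]$. Its sampler is known to converge quickly, and we ask what picture it produces. We show that, for every image and at every pixel, the posterior mean is close to the posterior mode computed with a smaller range of greys $[b,1-b]$. In two dimensions, with smoothing parameter $\gamma$, noise level $\sigma$ and $\ell=\gamma\sigma$, we find that $b$ is the smaller of $1/2$ and $(2\log\ell-\frac74\log\log\ell)/(\sqrt{2\pi}\gamma)$, up to $O(1/\gamma)$. Consequently, on Lipschitz images of side $n$, the best risk that any choice of $\gamma$ gives the posterior mean is of order $n^{-1}\log n$ in two dimensions and $n^{-1}\sqrt{\log n}$ in three. The mode attains the minimax rates $n^{-1}$ and $n^{-6/5}$.
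\end{abstract}

\maketitle

\section{Introduction}

In the Bayesian model of A.L. Gibbs \cite{Gi}, a greyscale image is a vector $x\in[0,1]^V$ indexed by the vertices of a graph, with $0$ standing for black and $1$ for white. We take the periodic lattice $V=(\mathbb{Z}/n\mathbb{Z})^d$ with $d\geq2$. There are $N=n^d$ pixels, and each has $2d$ neighbours. The prior density is proportional to $\exp\{-\frac{\gamma^2}{2}\sum_{\langle i,j\rangle}(x_i-x_j)^2\}$, the sum being over the edges of the lattice.

An original image $f\in[0,1]^V$ is observed as $y=f+\sigma\xi$, where the $\xi_i$ are independent standard normal variables. The posterior density on $[0,1]^V$ is then proportional to $e^{-\mathcal{E}_y(x)}$, with
\begin{equation}
\mathcal{E}_y(x):=\frac{1}{2\sigma^2}\sum_i(x_i-y_i)^2+\frac{\gamma^2}{2}\sum_{\langle i,j\rangle}(x_i-x_j)^2 .\label{eq:energy}
\end{equation}
The Gibbs sampler redraws one pixel at a time from its conditional law, which is
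\begin{equation}
\Normal\left(\frac{\sigma^{-2}y_i+\gamma^2\sum_{j\sim i}x_j}{\sigma^{-2}+2d\gamma^2},\ \frac{1}{\sigma^{-2}+2d\gamma^2}\right)\quad\text{restricted to }[0,1].\label{eq:fc}
\end{equation}
Gibbs proved that it is $\epsilon$-close to equilibrium in the Wasserstein metric after $O(N\log(N/\epsilon))$ steps, and Jovanovski \cite{Jo} proved a bound of the same order in total variation. Averaging its output therefore gives the posterior mean, which we denote by $\bar x(y)$. Our question is what this restored image looks like.

Let $(Lx)_i:=\sum_{j\sim i}(x_i-x_j)$, and put
\[
\ell:=\gamma\sigma,\qquad S:=(I+\ell^2L)^{-1}.
\]
Without the restriction to $[0,1]$ the posterior would be $\Normal(Sy,\sigma^2S)$. Its mean and mode would both equal $Sy$, a local average of $y$ over distances of order $\ell$. The restriction is a true statement about $f$, so one might expect it to do no harm. We will see that it separates the mean from the mode, and that the mean is the one that suffers.

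For $0\leq a<1/2$, let $\hat x^a(y)$ be the minimizer of $\mathcal{E}_y$ over $[a,1-a]^V$. Thus $\hat x^0$ is the posterior mode. By translation invariance a flat image $\alpha\one$ is restored to a flat image, and we define $T$ and $b$ by
\[
\bar x(\alpha\one)=T(\alpha)\one,\qquad b:=T(0).
\]
We call $b$ the \emph{black level}. By symmetry, $T(1-\alpha)=1-T(\alpha)$.

Zhou, Ray, Pati and Bhattacharya \cite{ZRPB} showed that, for several correlation structures, the marginals of a normal law restricted to an orthant put little mass near zero. They used this to explain the bias seen in constrained Bayesian regression. For lattice fields the same effect is called entropic repulsion. The height of the massless free field above a wall was found to leading order in \cite{BDZ} for $d\geq3$ and in \cite{BDG} for $d=2$, and the second order term for $d=2$ was recently obtained by Fels, Louidor and Ma \cite{FLM}. The massless field between two walls is studied in \cite{BEF,Sa}. Closest to our black level is the work of Velenik \cite{Ve}, who found, up to constant factors, the height of a field held near one wall by a weak potential. To our knowledge, the posterior mean for a general noisy image has not been identified.

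Our main outside input concerns the maximum of a two-dimensional field. Let
\[
m(r):=(2\pi)^{-1/2}\left(2\log r-\tfrac34\log\log r\right).
\]
Extending \cite{BZ}, Ding, Roy and Zeitouni prove the following.

\begin{thm}\label{thm:max}
\cite[Proposition 1.1 and Lemma 2.2]{DRZ} Let $\psi$ be a centred Gaussian field on $\{1,\ldots,r\}^2$, and let $A>0$.

(a) Suppose the $\psi_i$ have a common variance, at most $\frac1{2\pi}\log r+A$, and $\E(\psi_i-\psi_j)^2\leq\frac1\pi\log|i-j|+A$ for $i\neq j$. Then $\Prob[\max\psi>m(r)+A']\leq1/4$ for some $A'$ depending only on $A$.

(b) If the covariance of $\psi$ is the inverse of $L$ with zero boundary conditions, then $\liminf_{r\to\infty}\Prob[\max\psi>m(r)+A]>0$.
\end{thm}

Our results involve a height $M$ and a unit $\tau$, given by
\[
\begin{array}{lll}
M:=m(\ell), & \tau:=(2\pi)^{-1/2} & \text{if }d=2,\\[2pt]
M:=\sqrt{g\,(4\log\ell+\log\log\ell)}, & \tau:=g/M & \text{if }d\geq3,
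\end{array}
\]
where $g$ is the diagonal entry of the Green function $L^{-1}$ of $\mathbb{Z}^d$. In both cases $\log\ell\leq M/\tau\leq5\log\ell$ for large $\ell$. In the next two theorems, $\ell_0$ and $C$ depend only on $d$.

\begin{thm}\label{thm:main}
Suppose $\ell_0\leq\ell\leq n$. Then for every $f\in[0,1]^V$ and every pixel $i$,
\begin{equation}
\left|\bar x_i(f)-\hat x_i^b(f)\right|+\left(\E\left|\bar x_i(y)-\hat x_i^b(y)\right|^2\right)^{1/2}\leq\frac{C\tau\log\log\ell}{\gamma},\label{eq:main}
\end{equation}
and the black level satisfies
\begin{equation}
\left|\,b-\min\left\{\frac{M-\tau\log\log\ell}{\gamma},\frac12\right\}\right|\leq\frac{C\tau}{\gamma}.\label{eq:black}
\end{equation}
\end{thm}

So the posterior mean behaves like the mode of a model in which greys darker than $b$ or lighter than $1-b$ do not exist. The error in (\ref{eq:main}) is smaller than $M/\gamma$ by a factor of order $\log\log\ell/\log\ell$. For $d=2$, (\ref{eq:black}) reads
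\[
b=\min\left\{\frac{2\log\ell-\frac74\log\log\ell}{\sqrt{2\pi}\,\gamma},\frac12\right\}+O\left(\frac1\gamma\right).
\]
The coefficient $\frac74$ differs from the $\frac34$ which appears in the maximum and in the massless repulsion height of \cite{FLM}. We obtain (\ref{eq:black}) from a formula for the whole curve $T$.

\begin{thm}\label{thm:tone}
Suppose $\ell_0\leq\ell\leq n$. Let $w(t):=M-\tau\log(1+(M-t)/\tau)$ for $t<M$, and $w(t):=t$ for $t\geq M$. Then for $0\leq\alpha\leq1/2$,
\[
\left|\,T(\alpha)-\min\left\{\frac{w(\gamma\alpha)}{\gamma},\frac12\right\}\right|\leq\frac{C\tau}{\gamma}.
\]
\end{thm}

\begin{rem*}
The order of the error in (\ref{eq:main}) is optimal, even if $b$ is replaced by some other $a$. Suppose $\gamma\geq2M$, and let $\alpha=(M-\tau\log\log\ell)/\gamma$. Theorem \ref{thm:tone} gives $T(0)=\alpha+O(\tau/\gamma)$ and $T(\alpha)=\alpha+(1+o(1))\gamma^{-1}\tau\log\log\ell$. The map $\hat x^a$ sends these two flat images to the levels $a$ and $\max\{a,\alpha\}$. It therefore misses one of them by at least $(\frac12-o(1))\gamma^{-1}\tau\log\log\ell$.
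\end{rem*}

Increasing $\gamma$ lowers the black level, but it also blurs the image. To measure the outcome, let $\mathcal{F}_n$ be the set of $f\in[0,1]^V$ with $|f_i-f_j|\leq1/n$ whenever $i\sim j$. The risk of an estimator $R$ is
\[
\mathcal{R}(R):=\sup_{f\in\mathcal{F}_n}N^{-1}\,\E\|R(y)-f\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. Let $\epsilon_n:=n^{-1}\log n$ if $d=2$, and $\epsilon_n:=n^{-1}\sqrt{\log n}$ if $d\geq3$.

\begin{thm}\label{thm:risk}
Fix $d\geq2$ and $\sigma>0$. There are $c,C>0$ such that, for all large $n$,
\[
c\,\epsilon_n\leq\inf_\gamma\mathcal{R}(\bar x)\leq C\epsilon_n,
\qquad\text{while}\qquad
\inf_\gamma\mathcal{R}(\hat x^0)\leq\begin{cases}Cn^{-1}&\text{if }d=2,\\ Cn^{-6/5}&\text{if }d\geq3.\end{cases}
\]
The lower bound holds for every estimator $\int\bar x(y)\,\Pi(d\gamma\,|\,y)$, where $\Pi(\cdot\,|\,y)$ is a probability measure on $(0,\infty)$ that may depend on the data.
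\end{thm}

The last sentence covers all empirical choices of $\gamma$ and all hyperpriors on $\gamma$. The bound for the mode is the usual balance of bias and variance, and is included for comparison. For $d=2,3$ it is the classical minimax rate $N^{-2/(d+2)}$ for Lipschitz functions \cite{St}. The posterior mean thus loses a logarithm on planar images, and a power of $n$ on three-dimensional ones.

\begin{rem*}
With heavy noise the whole picture can be lost. Take $d=2$, let $\ell\to\infty$ with $\ell=o(n)$, and let $\gamma=\kappa\log\ell$ for a fixed $\kappa>0$. The risk of the mode tends to $0$, by (\ref{eq:moderisk}) below. However $b\to\min\{\kappa^{-1}\sqrt{2/\pi},1/2\}$. If $\kappa\leq\sqrt{8/\pi}$, Theorem \ref{thm:main} shows that the posterior mean tends to uniform grey, whatever the original image.
\end{rem*}

Theorem \ref{thm:tone} is proved in Section \ref{sec:flat}, Theorem \ref{thm:main} in Section \ref{sec:mode} and Theorem \ref{thm:risk} in Section \ref{sec:risk}, which ends with comments on the method.

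\section{\label{sec:flat}From the maximum to flat images}

In this section and the next, $c$ and $C$ denote positive constants depending only on $d$. We assume $\ell_0\leq\ell\leq n$ with $\ell_0$ as large as needed, and write $\Lambda:=\log\log\ell$. It is convenient to rescale. Put $Q:=L+\ell^{-2}I$ and $G:=Q^{-1}=\ell^2S$. Under the posterior, $\phi:=\gamma x$ has the law $\Normal(\gamma Sy,G)$ conditioned on $\Omega:=[0,\gamma]^V$.

We use five standard facts. In the first four, $\nu$ has density proportional to $\exp\{-\frac12\langle\phi,P\phi\rangle+\langle h,\phi\rangle\}$ on a box $\prod_j[a_j,a_j']$, where $P$ is positive definite with nonpositive off-diagonal entries.

\begin{itemize}
\item[(F1)] The mean of $\nu$ is coordinatewise nondecreasing in $h$, $a$ and $a'$ \cite{Pr}. So is the mode, as one sees by multiplying the exponent by a constant tending to infinity.
\item[(F2)] The covariance of $\nu$ is at most $P^{-1}$ as a quadratic form \cite{BL}. Since this holds for all $h$, Chernoff's bound gives $\nu[\phi_i\leq\E_\nu\phi_i-z]\leq\exp\{-z^2/(2(P^{-1})_{ii})\}$ for $z\geq0$.
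\item[(F3)] An affine function $Z$ of $\phi$ has a log-concave law. Hence $z\mapsto\nu[Z>z]$ is log-concave, and Gr\"unbaum's inequality $\nu[Z\leq\E_\nu Z]\geq1/e$ holds \cite[Section 5]{LV}.
\item[(F4)] If $h\geq0$ and $a_j=-a_j'$ for all $j$, then $\phi_i$ and the indicator of $\{|\phi_j|>z\}$ have nonnegative covariance. This is a form of Griffiths' second inequality \cite[Section VIII.3]{Si}. So narrowing a symmetric box cannot raise the mean.
\item[(F5)] Under a centred Gaussian law, closed symmetric convex sets satisfy $\Prob[\bigcap_kE_k]\geq\prod_k\Prob[E_k]$ \cite{Ro}.
\end{itemize}

The eigenvalues of $L$ are
\begin{equation}
\lambda_k=\sum_{p=1}^d4\sin^2(\pi k_p/n)\geq16|k|^2/n^2,\qquad k\in\mathbb{Z}^d\cap(-n/2,n/2]^d.\label{eq:eig}
\end{equation}

\begin{lem}\label{lem:green}
For $2\leq r\leq n$ let $G^r:=(L+r^{-2}I)^{-1}$, so that $G=G^\ell$. If $d=2$, then
\[
G^r_{ii}\leq\frac{\log r}{2\pi}+C,\qquad G^r_{ij}\geq\frac1{2\pi}\log\frac{r}{\max\{|i-j|,1\}}-C .
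\]
If $d\geq3$, then $G^r_{ii}\leq g+Cr^{-1}\log r$.
\end{lem}

\begin{proof}
Let $p_t$ and $p_t^V$ be the kernels of $e^{-tL}$ on $\mathbb{Z}^d$ and on $V$. Then $G^r_{0j}=\int_0^\infty e^{-t/r^2}p_t^V(j)\,dt$ and $p_t^V\geq p_t$. Comparing a Fourier sum with an integral in each coordinate gives
\[
p_t^V(0)\leq\left(p_t(0)^{1/d}+n^{-1}\right)^d\leq p_t(0)+Cn^{-1}(1+t)^{-(d-1)/2}+Cn^{-d}.
\]
The last two terms contribute $O(1)$ to the integral if $d=2$, and $O(r^{-1}\log r)$ if $d\geq3$. For $d\geq3$ we have $\int_0^\infty p_t(0)\,dt=g$. For $d=2$, both bounds follow from the local limit theorem $p_t(j)=(4\pi t)^{-1}e^{-|j|^2/4t}+O(t^{-3/2})$, valid for $t\geq1$. For the lower bound, integrate only over $\max\{|j|,1\}^2\leq t\leq r^2$.
\end{proof}

For $t\in\mathbb{R}$ let $\mu_t:=\Normal(t\one,G)$ and $\nu_t:=\mu_t[\,\cdot\,|\,\Omega]$. The mean of $\nu_t$ is $v(t)\one$, where $v(t)=\gamma T(t/\gamma)$. Since $Q\one=\ell^{-2}\one$, the law $\nu_t$ is the tilt of $\nu_0$ by $\exp\{\ell^{-2}t\sum_i\phi_i\}$. By (F2),
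\[
v'(t)=\ell^{-2}N^{-1}\,\mathrm{Var}_{\nu_t}\Big(\sum_i\phi_i\Big)\in(0,1].
\]
So $v$ is an increasing bijection from $\mathbb{R}$ to $(0,\gamma)$. Let $t(s)$ be its inverse, and define
\[
D(s):=s-t(s),\qquad U(s):=N^{-1}\,\KL(\nu_{t(s)}\,|\,\mu_s),
\]
where $\KL$ is relative entropy. The function $D$ is the displacement caused by the restriction. It is nonincreasing, and $D(\gamma/2)=0$.

Every law $\nu$ with mean $s\one$ satisfies $\KL(\nu\,|\,\mu_t)=\KL(\nu\,|\,\mu_s)+N(s-t)^2/(2\ell^2)$. If $\nu$ is carried by $\Omega$, then also $\KL(\nu\,|\,\mu_t)\geq-\log\mu_t[\Omega]$, with equality for $\nu=\nu_t$. Two things follow. First,
\[
U(v(t))=-N^{-1}\log\mu_t[\Omega]-(v(t)-t)^2/(2\ell^2).
\]
Since $\frac{d}{dt}\log\mu_t[\Omega]=N\ell^{-2}(v(t)-t)$, differentiation gives
\begin{equation}
D(s)=-\ell^2\,U'(s).\label{eq:DU}
\end{equation}
Second, $\nu_{t(s)}$ minimizes $\KL(\cdot\,|\,\mu_s)$ among laws on $\Omega$ with mean $s\one$. For $s\leq\gamma/2$, one such law is $\mu_s$ conditioned on $[0,2s]^V$. Therefore
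\begin{equation}
U(s)\leq-N^{-1}\log\mu_0\big[\max_i|\phi_i|\leq s\big],\qquad0<s\leq\gamma/2.\label{eq:Uupper}
\end{equation}

The next lemma gives the matching lower bound. Cutting the lattice into conditionally independent boxes is a familiar step in hard wall problems \cite{BDZ,BDG,FLM}. Because we centre the Gaussian law at the posterior mean, (F3) supplies all that we need to know about the values between the boxes.

\begin{lem}\label{lem:lower}
Let $1\leq r\leq n-1$ be an integer and $B=\{1,\ldots,r\}^d$. Let $\psi$ be the centred Gaussian field on $B$ whose covariance is the inverse of the submatrix $Q_{BB}$. Then for $0<s<\gamma$,
\[
U(s)\geq e^{-1}(4r)^{-d}\,\Prob[\max\psi>s].
\]
\end{lem}

\begin{proof}
Place $\lfloor n/(r+1)\rfloor^d\geq N(4r)^{-d}$ disjoint translates $B_k$ of $B$ in $V$, with no edge joining two of them. Let $\omega$ be the restriction of $\phi$ to the remaining pixels. Under $\mu_s$ and given $\omega$, the field on $B_k$ is $\zeta^k(\omega)+\psi^k$, where $\zeta^k$ is affine in $\omega$ and the $\psi^k$ are independent copies of $\psi$. Put
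\[
p_k(\omega):=\Prob\left[\zeta^k(\omega)+\psi^k\geq0\text{ on }B_k\right].
\]
Let $\nu=\nu_{t(s)}$. The law $\nu[\,\cdot\,|\,\omega]$ is carried by an event of $\mu_s[\,\cdot\,|\,\omega]$-probability $\prod_kp_k(\omega)$. The chain rule for relative entropy therefore gives
\begin{equation}
NU(s)\geq\sum_k\E_\nu[-\log p_k]\geq\sum_k\E_\nu[1-p_k].\label{eq:chain}
\end{equation}
The laws $\nu$ and $\mu_s$ have the same mean, so $\E_\nu\zeta_j^k=\E_{\mu_s}\zeta_j^k=s$ for every $j\in B_k$. By (F3), $\nu[\zeta_j^k\leq s]\geq1/e$. Now draw $\omega$ from $\nu$, draw $\psi^k$ independently, and let $J$ be the pixel where $\psi^k$ is smallest. Conditioning on $\psi^k$, we get
\[
\E_\nu[1-p_k]\geq\Prob\left[\psi_J^k<-s,\ \zeta_J^k(\omega)\leq s\right]\geq e^{-1}\,\Prob[\min\psi<-s].
\]
Insert this in (\ref{eq:chain}) and use the symmetry of $\psi$.
\end{proof}

\begin{lem}\label{lem:U}
If $s=M-q\tau$ with $0\leq q\leq4\Lambda$, and $s\leq\gamma/2$, then
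\[
c\,\tau^2\ell^{-2}e^q\leq U(s)\leq C\tau^2\ell^{-2}e^q .
\]
\end{lem}

\begin{proof}
\emph{The case $d\geq3$.} We have $e^{-M^2/2g}\asymp\tau\ell^{-2}$ and $s^2/2g=M^2/2g-q+o(1)$, where $\asymp$ means equality up to constant factors. By Mills' ratio, a centred normal variable $Z$ of variance $g+O(M^{-2})$ satisfies
\begin{equation}
\Prob[Z>s]\asymp\tau e^{-s^2/2g}\asymp\tau^2\ell^{-2}e^q=\ell^{-2+o(1)}.\label{eq:mills}
\end{equation}
By (\ref{eq:Uupper}) and (F5), $U(s)\leq-\log\mu_0[|\phi_0|\leq s]$. The upper bound now follows from Lemma \ref{lem:green} and (\ref{eq:mills}).

For the lower bound use Lemma \ref{lem:lower} with $r=4\lceil\log\ell\rceil$, and let $B'$ be the central cube of side $r/2$ in $B$. The covariance of $\psi$ is entrywise at most the Green function of $\mathbb{Z}^d$, whose off-diagonal entries are at most $\varrho g$ for some $\varrho<1$. At a pixel of $B'$, killing the walk outside $B$ lowers the diagonal entry $g$ by $O(r^{2-d})$. By the resolvent identity, adding $\ell^{-2}I$ lowers it by a further $O(\ell^{-2}r^4)$. Hence (\ref{eq:mills}) applies to $\psi_i$ for $i\in B'$. For $i\neq j$,
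\[
\Prob[\psi_i>s,\ \psi_j>s]\leq\Prob[\psi_i+\psi_j>2s]\leq e^{-s^2/(g(1+\varrho))}=\ell^{-4/(1+\varrho)+o(1)}.
\]
Since $|B'|=\ell^{o(1)}$, Bonferroni's inequality gives $\Prob[\max\psi>s]\geq c\,r^d\tau^2\ell^{-2}e^q$, as required.

\emph{The case $d=2$.} We will twice change the mass term. Let $P$ and $P'$ be centred Gaussian laws whose covariances have common eigenvectors. Suppose the variance under $P'$ in the $k$th direction is $\theta_k\in(0,2)$ times the variance under $P$. Then $\int(dP'/dP)^2\,dP=\prod_k(1-(1-\theta_k)^2)^{-1/2}$, and by Cauchy--Schwarz every event $E$ satisfies
\begin{equation}
P[E]\geq P'[E]^2\prod_k\left(1-(1-\theta_k)^2\right)^{1/2}.\label{eq:mass}
\end{equation}

Let $r=\lfloor\ell e^{-q/2-A}\rfloor$, where $A\geq1$ is a constant to be chosen. For large $\ell$ we have $\sqrt\ell\leq r\leq\ell-1$, and so
\begin{equation}
(2A-1)\tau\leq s-m(r)\leq(2A+2)\tau.\label{eq:sr}
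\end{equation}
It suffices to show that $U(s)\asymp r^{-2}$.

For the upper bound let $P=\mu_0$, $P'=\Normal(0,G^r)$ and $E=\{\max_i|\phi_i|\leq s\}$. By Lemma \ref{lem:green}, Theorem \ref{thm:max}(a) applies to $P'$ on any $r\times r$ square. By (\ref{eq:sr}), we can fix $A$ so that $|\phi|\leq s$ on such a square with $P'$-probability at least $1/2$. At most $4N/r^2$ squares are needed to cover $V$, so (F5) gives $P'[E]\geq2^{-4N/r^2}$. Here $\theta_k=(\lambda_k+\ell^{-2})/(\lambda_k+r^{-2})$, and by (\ref{eq:eig}),
\[
0\leq1-\theta_k\leq(1+r^2|k|^2/n^2)^{-1}.
\]
The function $F(z)=-\log(1-(1+z^2)^{-2})$ is decreasing, and $\int_0^\infty zF(z)\,dz<\infty$. Thus $\sum_{k\neq0}F(r|k|/n)\leq CN/r^2$. For $k=0$ we have $1-(1-\theta_0)^2\geq\theta_0\geq r^2/N\geq e^{-N/r^2}$. Now (\ref{eq:mass}) gives $\mu_0[E]\geq e^{-CN/r^2}$, and (\ref{eq:Uupper}) gives $U(s)\leq Cr^{-2}$.

For the lower bound let $P$ be the law of $\psi$ in Lemma \ref{lem:lower}, and $P'$ the law in Theorem \ref{thm:max}(b). By that theorem and (\ref{eq:sr}), $P'[\max\psi>s]\geq c$. The eigenvalues of $L_{BB}$ are
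\[
\lambda_k'=\sum_{p=1}^24\sin^2\frac{\pi k_p}{2(r+1)}\geq\frac{4|k|^2}{\ell^2},\qquad k\in\{1,\ldots,r\}^2.
\]
So $0\leq\theta_k-1=\ell^{-2}/\lambda_k'\leq1/(4|k|^2)$, and the product in (\ref{eq:mass}) is bounded below by a positive constant. Hence $P[\max\psi>s]\geq c$, and Lemma \ref{lem:lower} gives $U(s)\geq cr^{-2}$.
\end{proof}

Because $D$ is monotone, these bounds can be differentiated.

\begin{lem}\label{lem:D}
There is a constant $K$ such that, for $s=M-q\tau$,

(a) $D(s)\leq C\tau e^{\max\{q,0\}}$ if $q\leq3\Lambda$ and $s\leq\gamma/2$;

(b) $D(s)\geq c\,\tau e^q$ if $K\leq q\leq3\Lambda$ and $s\leq\gamma/2-K\tau$.
\end{lem}

\begin{proof}
We use (\ref{eq:DU}) and Lemma \ref{lem:U}. If $q\geq0$, then
\[
\tau D(s)\leq\int_{s-\tau}^sD\leq\ell^2U(s-\tau)\leq C\tau^2e^q .
\]
If $q<0$, then $D(s)\leq D(M)\leq C\tau$. This proves (a). For (b),
\[
K\tau D(s)\geq\ell^2\left(U(s)-U(s+K\tau)\right)\geq\tau^2e^q\left(c-Ce^{-K}\right),
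\]
and we choose $K$ so that the last factor is at least $c/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tone}]
Let $t=\gamma\alpha$ and $s=v(t)$. Then $s\leq\gamma/2$ and $s-t=D(s)\geq0$. We must show that $s=\min\{w(t),\gamma/2\}+O(\tau)$. If $t\geq M$, then Lemma \ref{lem:D}(a) gives $s-t\leq C\tau$, and we are done.

Otherwise write $t=M-z\tau$ and $s=M-q\tau$. Then
\[
D(s)=\tau(z-q),\qquad w(t)=M-\tau\log(1+z),\qquad0\leq\log(1+z)\leq\Lambda+2 .
\]
We first show that $s\leq w(t)+C\tau$, that is, $q\geq\log(1+z)-C$. This is clear if $q>3\Lambda$. If $0\leq q\leq3\Lambda$, Lemma \ref{lem:D}(a) gives $1+z\leq1+q+Ce^q\leq(1+C)e^q$. If $q<0$, it gives $\log(1+z)-q\leq z-q\leq C$.

For the lower bound on $s$, assume first that $\gamma\geq\gamma_0:=2(M-2\tau\Lambda)$. There is nothing to prove if $q<K$ or $s>\gamma/2-K\tau$. In the remaining case let $q'=\min\{q,3\Lambda\}$ and $s'=M-q'\tau$. As $\Lambda\geq K$ for large $\ell$, we have $s\leq s'\leq\gamma/2-K\tau$. By Lemma \ref{lem:D}(b),
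\[
\tau z\geq D(s)\geq D(s')\geq c\,\tau e^{q'}.
\]
So $q'\leq\log(1+z)+C<3\Lambda$. It follows that $q=q'$ and $s\geq w(t)-C\tau$.

Finally, let $\gamma$ vary while $\ell$ and $n$ stay fixed. Under $\nu_0$, the field $\chi=(\gamma/2)\one-\phi$ has density proportional to
\[
\exp\Big\{-\tfrac12\langle\chi,Q\chi\rangle+\frac{\gamma}{2\ell^2}\sum_i\chi_i\Big\}\quad\text{on }[-\gamma/2,\gamma/2]^V .
\]
By (F1) and (F4), its mean $\gamma/2-v(0)$ is nondecreasing in $\gamma$. At $\gamma=\gamma_0$ this mean is at most $C\tau$ by the case just treated, because $w(0)\geq\gamma_0/2$. So for $\gamma<\gamma_0$ we have $s\geq v(0)\geq\gamma/2-C\tau$.
\end{proof}

\section{\label{sec:mode}From the mean to the mode}

Fix $f\in[0,1]^V$, and let $\nu$ be the posterior law of $\phi$ when the data equal $f$. From now on $v:=\gamma\bar x(f)$ denotes its mean vector. Let $\rho_i$ be the density of $\phi_i$, which is continuous on $[0,\gamma]$. Integrating the $i$th partial derivative of the density of $\nu$ over $\Omega$ gives
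\begin{equation}
(Qv)_i=\ell^{-2}\gamma f_i+\rho_i(0)-\rho_i(\gamma).\label{eq:parts}
\end{equation}
The boundary term $\rho_i(0)$ is small wherever the mean is slightly above $M$.

\begin{lem}\label{lem:edge}
If $v_i\geq M+2\tau\Lambda$, then $\rho_i(0)\leq\tau\ell^{-2}$.
\end{lem}

\begin{proof}
Let $p=\nu[\phi_i\leq\tau]$. By (F2), $-\log p\geq(v_i-\tau)^2/(2G_{ii})$. By Lemma \ref{lem:green}, this is at least
\begin{align*}
\frac{(2\log\ell+\Lambda)^2}{2\log\ell+C}&\geq2\log\ell+2\Lambda-C&&\text{if }d=2,\\
\frac{(M+\tau\Lambda)^2}{2g+CM^{-2}}&\geq2\log\ell+\tfrac32\Lambda-C&&\text{if }d\geq3.
\end{align*}
So $p\leq C\ell^{-2}(\log\ell)^{-3/2}$. The function $\log\nu[\phi_i>z]$ is concave by (F3). It vanishes at $z=0$ and has right derivative $-\rho_i(0)$ there. Hence $\tau\rho_i(0)\leq-\log(1-p)\leq2p$. Since $\tau^2\geq c/\log\ell$, we have $2p\leq\tau^2\ell^{-2}$ for large $\ell$.
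\end{proof}

Next we bound the effect of the noise at a given pixel $i$. Define
\[
W_j:=\frac1d\sum_{p=1}^d\cosh\frac{|j_p-i_p|}{2\ell},
\]
with distances measured on the cycle $\mathbb{Z}/n\mathbb{Z}$. Then $W_i=1$. Also $-LW\leq2(\cosh\frac1{2\ell}-1)W\leq W/(2\ell^2)$, so that
\begin{equation}
S^{-1}W\geq W/2 .\label{eq:W}
\end{equation}

\begin{lem}\label{lem:noise}
Let $R$ be $\bar x$, or $\hat x^a$ for some $0\leq a<1/2$. For all $z,z'\in\mathbb{R}^V$,
\begin{equation}
|R_i(z')-R_i(z)|\leq2\max_j\frac{|(Sz'-Sz)_j|}{W_j}.\label{eq:local}
\end{equation}
Moreover, with $\Delta^2:=\sigma^2\ell^{-\min\{d,3\}}$,
\begin{equation}
\E|R_i(y)-R_i(f)|^2\leq C\Delta^2\leq C\tau^2/\gamma^2.\label{eq:noise}
\end{equation}
\end{lem}

\begin{proof}
By (F1), $R(z)$ is nondecreasing in $z$. On the other hand $R(z)-Sz$ is the mean, or the mode, of $\Normal(0,\sigma^2S)$ restricted to a fixed box translated by $-Sz$. By (F1) again, $R(z)-Sz$ is nonincreasing in $Sz$.

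Let $\Gamma$ be the maximum in (\ref{eq:local}), and put $z''=z-\Gamma S^{-1}W$. Then $z''\leq z$ by (\ref{eq:W}), and $Sz''=Sz-\Gamma W\leq Sz'$. Therefore
\[
R(z')-Sz'\leq R(z'')-Sz''\leq R(z)-Sz+\Gamma W .
\]
At the pixel $i$ this gives $R_i(z')-R_i(z)\leq2\Gamma$. Exchanging $z$ and $z'$ proves (\ref{eq:local}).

Now let $\eta=Sy-Sf=\sigma S\xi$. For each integer $h\geq0$, at most $CN\ell^{-d}(1+h)^{d-1}$ of the indices $k$ in (\ref{eq:eig}) have $h\leq\ell|k|/n<h+1$. Hence
\[
\frac{\sigma^2}{N}\sum_k\frac{(1+\ell|k|/n)^{1/2}}{(1+\ell^2\lambda_k)^2}\leq C\sigma^2\ell^{-d}\sum_{0\leq h\leq C\ell}(1+h)^{d-9/2}\leq C\Delta^2 .
\]
Expanding $\eta$ in the Fourier basis and using $1-\cos\theta\leq2|\theta|^{1/2}$, we obtain
\[
\E\eta_j^2\leq C\Delta^2,\qquad\E(\eta_j-\eta_{j'})^2\leq C\Delta^2\left(|j-j'|/\ell\right)^{1/2}.
\]
By Dudley's entropy bound and Gaussian concentration, the maximum of $\eta_j^2$ over a cube of side $\lfloor\ell\rfloor$ has expectation at most $C\Delta^2$. Cover $V$ by a grid of such cubes. Since $W_j\geq(2d)^{-1}e^{|j-i|_\infty/2\ell}$, summing over the cubes gives $\E\max_j\eta_j^2/W_j^2\leq C\Delta^2$. This proves the first inequality in (\ref{eq:noise}). The second holds because $\gamma^2\Delta^2$ equals $1$ for $d=2$ and $1/\ell$ for $d\geq3$.
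\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $w(0)=M-\tau\Lambda+O(\tau)$, the estimate (\ref{eq:black}) is the case $\alpha=0$ of Theorem \ref{thm:tone}. By (F1), comparison with the black image and the white image gives
\begin{equation}
b\leq\bar x_j(f)\leq1-b\qquad\text{for all }j.\label{eq:range}
\end{equation}

Let $\beta=\gamma b$ and $u=\gamma\hat x^b(f)$. Let $\delta=\max_j(v_j-u_j)$, attained at $j$, and suppose $\delta>0$. By (\ref{eq:range}), $u_j<v_j\leq\gamma-\beta$. So $u_j$ may be increased without leaving the box, and the minimality of $u$ implies $(Qu)_j\geq\ell^{-2}\gamma f_j$. At a maximum of $v-u$ we have $(L(v-u))_j\geq0$. Together with (\ref{eq:parts}), this yields
\[
\ell^{-2}\delta\leq(Q(v-u))_j\leq\rho_j(0).
\]
If $v_j\geq M+2\tau\Lambda$, then $\delta\leq\tau$ by Lemma \ref{lem:edge}. If not, then $u_j\geq\beta$ gives
\[
\delta\leq\min\{M+2\tau\Lambda,\ \gamma-\beta\}-\beta\leq C\tau\Lambda,
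\]
because $\beta\geq\min\{M-\tau\Lambda,\gamma/2\}-C\tau$. In all cases $v-u\leq C\tau\Lambda$ at every pixel. Replacing $f$ by $\one-f$ gives the same bound for $u-v$.

This bounds the first term in (\ref{eq:main}). The bound on the second follows by applying (\ref{eq:noise}) to $\bar x$ and to $\hat x^b$.
\end{proof}

\begin{rem*}
Periodicity matters only near the edge of the picture. Consider the model on the ordinary grid $\{1,\ldots,n\}^d$. Given the outermost layer of pixels, the law of the others is the same as in the periodic model. Let $\chi$ equal $1$ on that layer and solve $Q\chi=0$ elsewhere. Changing the layer from black to white shifts the centre of the conditional Gaussian law by $\chi\geq0$. By the two uses of (F1) in Lemma \ref{lem:noise}, the conditional mean of $x_i$ therefore varies by at most $\chi_i$ over all values of the layer, and so does the conditional mode. If $i$ is at distance $h$ from the layer, (\ref{eq:W}) and the maximum principle give $\chi_i\leq2de^{-h/2\ell}$. So (\ref{eq:main}) holds on the ordinary grid, with the same $b$ and an added error $Ce^{-h/2\ell}$.
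\end{rem*}

\section{\label{sec:risk}From contrast to risk}

Constants may now depend on $\sigma$ as well as on $d$, except in (\ref{eq:moderisk}). To allow $\gamma$ to depend on the data, we need to control the noise for all $\gamma$ at once.

\begin{lem}\label{lem:uniform}
Let $f\in[0,1]^V$. With probability at least $3/4$,
\[
N^{-1}\|\bar x(y)-\bar x(f)\|^2\leq4\sigma^2S_{00}\qquad\text{for all }\gamma>0 .
\]
\end{lem}

\begin{proof}
The Jacobian of $\bar x$ is $\sigma^{-2}$ times the posterior covariance. Let $J$ be its average over the segment from $f$ to $y$. By (F2), $0\leq J\leq S\leq I$ as quadratic forms, so $J^2\leq J\leq S$. Hence
\[
\|\bar x(y)-\bar x(f)\|^2=\sigma^2\|J\xi\|^2\leq\sigma^2\langle\xi,S\xi\rangle .
\]
Let $Z_1,\ldots,Z_N$ be the coordinates of $\xi$ in a real orthonormal eigenbasis of $L$, ordered by increasing eigenvalue. The averages $k^{-1}\sum_{j\leq k}Z_j^2$ form a reverse martingale with mean $1$. By Doob's inequality, all of them are at most $4$ with probability at least $3/4$. For every $\gamma$, the eigenvalues of $S$ are positive and nonincreasing in this order. On that event, summation by parts gives $\langle\xi,S\xi\rangle\leq4\,\mathrm{tr}\,S=4NS_{00}$.
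\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Let $\ell_n:=n\sqrt{\epsilon_n}$. When $\ell=\ell_n$ we have $M\asymp n\epsilon_n$, and so $M/\ell\asymp\sqrt{\epsilon_n}$.

We begin with the upper bounds. Let $f\in\mathcal{F}_n$. Comparing $\hat x^a(f)$ with the image $f$ clipped to $[a,1-a]$, we see from (\ref{eq:energy}) that
\[
N^{-1}\|\hat x^a(f)-f\|^2\leq a^2+d\,\ell^2/n^2 .
\]
With $a=0$ and (\ref{eq:noise}), this gives, for $\ell_0\leq\ell\leq n$,
\begin{equation}
\mathcal{R}(\hat x^0)\leq C\left(\sigma^2\ell^{-\min\{d,3\}}+\ell^2/n^2\right),\label{eq:moderisk}
\end{equation}
where $C$ depends only on $d$. Take $\ell=n^{1/2}$ if $d=2$, and $\ell=n^{2/5}$ if $d\geq3$. With $a=b$, Theorem \ref{thm:main} and (\ref{eq:noise}), we get in the same way $\mathcal{R}(\bar x)\leq C(M^2/\ell^2+\ell^2/n^2)$. This is $O(\epsilon_n)$ at $\ell=\ell_n$.

For the lower bound we use a single image, made of faint stripes on a black background. Let $k=\lceil K'\epsilon_n^{-1/2}\rceil$, where $K'\geq1$ is a constant to be chosen, and let $A=1/(2\pi k)$. Put
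\[
f_j=A\left(1+\cos\frac{2\pi kj_1}{n}\right),\qquad\Phi(x)=\frac1N\sum_j\left(1-\cos\frac{2\pi kj_1}{n}\right)x_j .
\]
For large $n$ we have $k<n/2$ and $f\in\mathcal{F}_n$. The linear functional $\Phi$ has nonnegative coefficients, and
\[
\Phi(\one)=1,\qquad\Phi(f)=A/2,\qquad\Phi(x)^2\leq\tfrac32N^{-1}\|x\|^2 .
\]
Let $\iota$ be the indicator vector of $\{j:\xi_j\geq0\}$. By symmetry, $\Phi(\iota)\geq1/2$ with probability at least $1/2$. Let $E$ be the intersection of this event with that of Lemma \ref{lem:uniform}. Then $\Prob[E]\geq1/4$, and on $E$,
\begin{equation}
\Phi(\bar x(y))\geq\Phi(\bar x(f))-3\sigma\sqrt{S_{00}}\qquad\text{for all }\gamma.\label{eq:Phi}
\end{equation}
By Lemma \ref{lem:green},
\begin{equation}
\sqrt{S_{00}}=\frac{\sqrt{G_{00}}}{\ell}\leq\frac{CM}{\ell\sqrt{\log\ell}}\qquad\text{for }\ell_0\leq\ell\leq n.\label{eq:S00}
\end{equation}
We claim that for large $n$, on $E$,
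\begin{equation}
\Phi(\bar x(y))\geq3A/4\qquad\text{for all }\gamma>0.\label{eq:claim}
\end{equation}
There are three ranges to consider. Let $\ell_1\geq\ell_0$ be a large constant.

Suppose $\ell_1\leq\ell\leq\ell_n$. By (\ref{eq:range}) and (\ref{eq:black}), $\Phi(\bar x(f))\geq b\geq\frac34\sigma M/\ell$. By (\ref{eq:Phi}) and (\ref{eq:S00}), $\Phi(\bar x(y))\geq\frac12\sigma M/\ell$. Since $M/\ell$ is decreasing for $\ell\geq\ell_1$, this is at least $c\sqrt{\epsilon_n}$, with $c$ independent of $K'$. We fix $K'$ so large that $A\leq c\sqrt{\epsilon_n}$.

Suppose $\ell\geq\ell_n$. Since $S_{00}$ decreases in $\ell$, (\ref{eq:S00}) at $\ell_n$ shows that the last term in (\ref{eq:Phi}) is at most $C\sqrt{\epsilon_n/\log n}\leq A/8$. By (\ref{eq:eig}),
\[
(Sf)_j=A\left(1+\theta\cos\frac{2\pi kj_1}{n}\right),\qquad0\leq\theta\leq\left(1+16\ell^2k^2/n^2\right)^{-1}\leq\tfrac14 .
\]
The box $\prod_j[2(Sf)_j-1,1]$ is symmetric about $Sf$, so $\Normal(Sf,\sigma^2S)$ restricted to it has mean $Sf$. Its lower endpoints are negative, so (F1) gives $\bar x(f)\geq Sf$. Thus $\Phi(\bar x(f))\geq A(1-\theta/2)\geq7A/8$, and (\ref{eq:claim}) holds in this range.

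Suppose $\ell\leq\ell_1$. If $\xi_j\geq0$, the normal law in (\ref{eq:fc}) at the pixel $j$ has a nonnegative mean and variance at least $\sigma^2/(1+2d\ell_1^2)$. Its restriction to $[0,1]$ therefore has mean at least some constant $c'>0$, whatever the other pixels are. So $\bar x(y)\geq c'\iota$, and $\Phi(\bar x(y))\geq c'/2\geq A$ for large $n$. This proves (\ref{eq:claim}).

Now let $R(y)=\int\bar x(y)\,\Pi(d\gamma\,|\,y)$. By (\ref{eq:claim}) and linearity, $\Phi(R(y)-f)\geq A/4$ on $E$. Hence
\[
\mathcal{R}(R)\geq\frac14\cdot\frac23\left(\frac A4\right)^2\geq c\,\epsilon_n .\qedhere
\]
\end{proof}

\begin{rem*}
Only flat images required sharp Gaussian estimates. For these, the displacement is the derivative of a relative entropy which is exponential in the height. Knowing the entropy up to constant factors then fixes the height up to an additive $O(\tau)$. Monotonicity and the maximum principle carried the result over to all images.

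The argument relies on the log-concavity of the posterior and on the attraction between neighbouring pixels. We have not treated the lattice with diagonal neighbours, or the pixels near a free edge, and our constants are not explicit. The lower bound in Theorem \ref{thm:risk} also assumes that the model uses the true noise level. Raising the posterior density to a power $\lambda>1$ leaves $\ell$ and the mode unchanged, but replaces $\gamma$ by $\sqrt\lambda\,\gamma$ in (\ref{eq:black}). Running the sampler at a sufficiently low temperature therefore recovers the lost contrast.
\end{rem*}

\end{document}
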